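# How High Can Higher-Order Asset Pricing Factors Go? Distribution-Free Limits on Estimating SDF Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately stochastic discount factor (SDF) loadings on powers of a factor can be estimated from $T$ i.i.d. observations when the factor distribution and the test assets are as favorable as possible. Near an SDF proportional to one plus a standardized power of even degree $d$, and with a fixed number $s$ of other nonzero loadings allowed, the best attainable error is of order $\min\{1,d^{2s}/\sqrt T\}$. Without sparsity, the threshold for consistency is $d\approx0.857\log T$. Now let the SDF have fixed degree, let $\nu\ge1$ be its highest pure power of some factor, and let all monomials up to degree $d$ be candidates. Then every two-pass or debiased estimator has a standardized asymptotic variance of at least $\exp(\pi\sqrt{\nu d})$, up to powers of $d$. We construct economies that attain these bounds.

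## 1. Introduction

Polynomial stochastic discount factors have a long history in asset pricing (Harvey and Siddique, 2000; Dittmar, 2002). Borri, Chetverikov, Liu, and Tsyvinski (2026), henceforth BCLT, treat powers and interactions of common factors as a large set of candidates and choose among them by forward selection. Their theory gives an error bound in which the number of candidates enters only through a logarithm, and root-$T$ inference on each loading. It rests on high-level eigenvalue conditions and makes no use of the fact that the candidates are monomials. In this paper, we ask how far such guarantees can extend as the degree grows.

The difficulty is that no single mechanism makes high powers hard to estimate. With thin tails, they are nearly collinear. With thick tails, they can be almost uncorrelated, but then they are driven by rare states in which the SDF is large. We show that no distribution escapes both problems, and we find the best compromise. Our lower bounds hold for every factor distribution with the required moments and for every set of test assets, including a complete options market. Observations are i.i.d. throughout.

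Our first result concerns the convergence rate. Suppose that the SDF is proportional to $1+x^d$, where $d$ is even and $\mathrm E[x^{2d}]=1$, and that the researcher allows for $s$ other nonzero loadings. For fixed $s$, the best attainable local minimax error for the loading on $x^d$ is of order $\min\{1,d^{2s}/\sqrt T\}$. Without sparsity, $d^{2s}$ is replaced, up to powers of $d$, by $\gamma^{d/2}$. Here
$$\gamma=e^{4G/\pi}\approx3.21,$$
and $G$ is Catalan's constant. Each additional degree thus roughly triples the required sample size, even in the best economy.

Our second result concerns the asymptotic variance and does not require any high power to be priced. Suppose that the SDF has fixed degree and that its highest pure power of $x$ is $\nu\ge1$; the CAPM has $\nu=1$. If all monomials up to degree $d$ are candidates, some standardized loading has asymptotic variance at least $\exp(\pi\sqrt{\nu d})$, up to powers of $d$. This applies to the debiased estimator of BCLT and to all two-pass estimators. The constant $\pi$ is sharp.

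The paper relates to work on weak factors, including Kan and Zhang (1999), Kleibergen (2009), and Anatolyev and Mikusheva (2022), and to the lower bounds for weak instruments of Meza and Singh (2025). The problem there is that the available assets or instruments are poorly aligned with the factors, so better ones would cure it. Our bounds remain after optimizing over the assets and over the distribution. We are not aware of earlier bounds of this kind for SDF loadings.

The closest mathematical result is due to Beckermann (2000); see also Beckermann and Townsend (2017). He shows that a positive definite Hankel matrix of order $n\ge3$ has condition number at least $\gamma^{n-1}/(16n)$, with the same $\gamma$. That bound concerns unscaled moment matrices and disappears once each power is standardized (Remark 3), so it does not deliver ours. Our proofs borrow from the work of Newman (1964, 1976) and Ganelius (1976) in approximation theory and from optimal design (Studden, 1968).

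Section 2 describes the model and states the theorems. Section 3 gives numerical values and an extension to interactions. All proofs are in the appendices.

## 2. Methodology

We first define the economies that we compare. We then bound the error of arbitrary estimators, and finally the asymptotic variance of debiased and two-pass estimators.

**Notation.** We let $[d]=\{1,\dots,d\}$. Positive constants $c$ and $C$ may change from line to line and are absolute unless stated otherwise. We write $a\asymp b$ if $cb\le a\le Cb$. Recall that $G=\int_0^{\pi/4}\log\cot t\,dt\approx0.916$. For integers $0\le k<d/2$, define
$$\Gamma_{k,d}=\prod_{j=1}^k\cot^2\Big(\frac{\pi j}{2d}\Big),\qquad \Gamma_{0,d}=1.$$

### 2.1 Model

Let $r\in\mathbb R^N$ be a vector of excess returns and $g\in\mathbb R^q$ a vector of base factors with first component $x$. The candidates $f=(f_1,\dots,f_p)^\top$ are distinct nonconstant monomials in $g$, with $f_j=x^j$ for $j\in[d]$. We observe $T$ independent copies of $(r,g)$.

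An *economy* is a pair $(P,m)$. Here $P$ is a law of $(r,g)$ under which $r$ and $f$ are square integrable, and
$$m=1-\psi^\top(f-\mathrm E_P[f]),\qquad \mathrm E_P[mr]=0.\tag{1}$$
We regard $m$ as a polynomial in $g$, so that it determines the loadings $\psi$. The numbers $N$, $q$, and $p$ are otherwise unrestricted.

### 2.2 Estimation

**Assumption 1 (Priced High Power).** *We have $\mathrm E_P[x^{2d}]=1$ and, for some $\lambda>0$, $m\ge\lambda(1+|x|^d)$ almost surely.*

The first condition fixes the units of $x$. The second says that the SDF is positive and that its $d$th power is not cancelled by other terms. We call an economy a *benchmark* if $d$ is even, $\mathrm E_P[x^{2d}]=1$, and $m=\lambda(1+x^d)$. In that case $\lambda=-\psi_d=1/(1+\mathrm E_P[x^d])\in[1/2,1]$, so absolute and relative errors in $\psi_d$ are comparable. Any law with $x\not\equiv0$ and the moments above gives a benchmark after rescaling $x$ and shifting the mean returns.

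**Theorem 1 (Lower Bound).** *Suppose that $(P,m)$ satisfies Assumption 1. Let $0\le k<d/2$ and*
$$\delta=\frac{\lambda^2}{16}\min\Big\{1,\sqrt{\Gamma_{k,d}/T}\Big\}.$$
*There is an economy $(Q,m')$, with loadings $\psi'$, such that:*

*(i) $dQ/dP$ is a function of $g$ with values in $[4/5,4/3]$;*

*(ii) $\psi'$ and $\psi$ differ only in coordinates $d,d-2,\dots,d-2k$, and $|\psi_d'-\psi_d|=\delta$;*

*(iii) every estimator $\widehat\psi_d$ satisfies*
$$\max\Big\{P\big(|\widehat\psi_d-\psi_d|\ge\delta/2\big),\ Q\big(|\widehat\psi_d-\psi'_d|\ge\delta/2\big)\Big\}\ge\frac7{16}.$$

By (i), the two economies have comparable tails and the same conditional law of returns given factors. The bound therefore owes nothing to outliers or to a weakening of the test assets.

To see how much room Theorem 1 leaves, fix a benchmark $(P,m)$. Let $\mathcal N_s(P)$ be the set of economies $(Q,m')$ with $1/2\le dQ/dP\le2$ and at most $s$ nonzero loadings other than $\psi'_d$. Let $\mathcal R(P)$ be the infimum of those $\epsilon\in(0,1]$ for which some estimator satisfies
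$$Q\big(|\widehat\psi_d-\psi'_d|>\epsilon\big)\le1/4\quad\text{for all }(Q,m')\in\mathcal N_s(P),$$
with $\mathcal R(P)=1$ if there is no such $\epsilon$. The estimator may depend on $P$. The *best attainable error* $\mathcal R^*(T,s,d)$ is the infimum of $\mathcal R(P)$ over all benchmarks, that is, over all factor distributions, candidate sets, and test assets.

The upper bound uses the *best-subset Fama–MacBeth estimator*. It minimizes $\|\bar r-\widehat{\mathrm C}\psi\|_2^2$ over vectors with at most $s$ nonzero entries other than $\psi_d$, where $\bar r$ is the mean return and $\widehat{\mathrm C}=T^{-1}\sum_t r_t(f_t-\bar f)^\top$.

**Theorem 2 (Best Attainable Rate).** *Let $d$ be even, $s\ge0$, and $k=\min\{2s,d/2-1\}$. Then*
$$c\min\Big\{C^{-k},\sqrt{\Gamma_{k,d}/T}\Big\}\le\mathcal R^*(T,s,d)\le C\sqrt{(k+1)^3\,\Gamma_{k,d}/T}.$$
*If $s\ge d/2-1$, the term $C^{-k}$ can be replaced by $1$. Whenever the upper bound is below one, the best-subset Fama–MacBeth estimator achieves it in a benchmark with one base factor and $2k+3$ assets.*

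**Corollary 1 (Maximal Degree).** *Let $d$ be even.*

*(i) For fixed $s$, $\mathcal R^*\asymp\min\{1,d^{2s}/\sqrt T\}$, with constants depending only on $s$.*

*(ii) For $s\ge d/2-1$,*
$$c\min\big\{1,\gamma^{d/2}/\sqrt{dT}\big\}\le\mathcal R^*\le Cd\,\gamma^{d/2}/\sqrt T.$$
*Hence, if $d/\log T\to a$, then $\mathcal R^*\to0$ when $a<\pi/(4G)\approx0.857$, and $\mathcal R^*$ is bounded away from zero when $a>\pi/(4G)$.*

**Remark 1 (Relation to Literature).** With two priced terms, and with $N$ and $p$ polynomial in $T$, Theorem 1 of BCLT gives an error of order $\log T/\sqrt T$. By Corollary 1(i), no estimator has this error uniformly over $\mathcal N_1(P)$ unless $d=O(\sqrt{\log T})$, whatever the benchmark $P$. This does not contradict their theorem. It limits the degrees that any version of their assumptions can cover.

Their candidate set of powers and pairwise interactions has $p=qd+q(q-1)d(d-1)/4$ elements. For fixed $q$ and $s\ge1$, consistency over $\mathcal N_s(P)$ thus requires $p=o(T^{1/(2s)})$. For this candidate set, the regime $p\gg T$ cannot be reached by raising the degree.

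**Remark 2 (Forward Selection).** If $s\ge d-1$, the estimator in our example is the Fama–MacBeth regression on all $d$ powers, which is also the result of running forward selection for $d$ steps. For smaller $s$, we do not claim that forward selection attains the bound.

### 2.3 Debiased Estimation

We now fix the candidate set and let $T\to\infty$. Say that a square integrable function $\zeta$ of $(r,g)$ *isolates* $f_j$ if $\mathrm E[\zeta]=0$ and $\mathrm E[\zeta f_l]=\mathbf 1\{l=j\}$ for all $l\in[p]$. Define
$$V_j=\inf\{\operatorname{Var}(\zeta m):\ \zeta\text{ isolates }f_j\},$$
with $\inf\emptyset=\infty$.

For i.i.d. data, the asymptotic variance in Theorem 2 of BCLT, which is also that of Feng, Giglio, and Xiu (2020), is
$$\sigma_{\psi,j}^2=\operatorname{Var}(z_jm)/(\mathrm E[z_j^2])^2,$$
where $z_j$ is the residual from projecting $f_j$ on a constant and the other candidates. Since $z_j/\mathrm E[z_j^2]$ isolates $f_j$, we have $\sigma^2_{\psi,j}\ge V_j$.

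The same bound applies to two-pass estimators with any assets and any weighting matrix. These have the form $\widehat A\bar r$, where $\widehat A\widehat{\mathrm C}=I$ and $\widehat A\to_PA$. Under the usual moment conditions, the $j$th component has influence function $\zeta m+\psi_j$, and $\zeta=(A(r-\mathrm E[r]))_j$ isolates $f_j$.

We study $V_j\,\mathrm E[x^{2j}]$, the variance of the loading on the standardized power $x^j/(\mathrm E[x^{2j}])^{1/2}$.

**Assumption 2 (Priced Low Power).** *We have $\mathrm E[x^2]=1$, and the candidates are all nonconstant monomials of degree at most $d$. The SDF has total degree at most $D$, and $m(x,0,\dots,0)$ has degree $\nu\ge1$ and leading coefficient $\theta$.*

Here the SDF may change sign and may contain interactions. The model selected by BCLT has $D=3$, and $\nu=2$ when $x$ is the market or the size factor.

**Theorem 3 (Asymptotic Variance).**

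*(i) Under Assumption 1, $V_d+\psi_d^2\ge2\lambda^2\Gamma_{k,d}$ for all $0\le k<d/2$.*

*(ii) There are $c>0$ and $d_0$, depending only on $D$, such that under Assumption 2 with $d\ge d_0$,*
$$\max_{\nu<j\le d}V_j\,\mathrm E[x^{2j}]\ge c\,\theta^2d^{-\nu-2}\exp\big(\pi\sqrt{\nu d}\big).$$

*(iii) For each $\nu\ge1$ and even $d>\nu$, there is an economy satisfying Assumption 2 with $q=1$ and $D=\nu$ in which*
$$\max_{j\in[d]}\sigma_{\psi,j}^2\,\mathrm E[x^{2j}]\le C\,\theta^2d^{2}\exp\big(\pi\sqrt{\nu d}\big),$$
*where $C$ depends only on $\nu$.*

**Remark 3 (Collinearity Is Not Enough).** If $\log x$ is normal with variance $v$, then
$$\frac{\mathrm E[x^{i+j}]}{(\mathrm E[x^{2i}]\,\mathrm E[x^{2j}])^{1/2}}=e^{-v(i-j)^2/2}.$$
As $v\to\infty$, the standardized powers become orthonormal, and if $m\equiv1$ then $V_j\mathrm E[x^{2j}]\to1$. Thus collinearity alone gives no distribution-free bound, and the condition $\nu\ge1$ cannot be dropped.

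**Remark 4 (Standardizing by the Variance).** Suppose that $\mathrm E[x^2]=1$ and $P(|x|\le1/2)\ge\kappa$. Comparing two independent copies of $x$ gives
$$\operatorname{Var}(x^j)\ge\kappa\,\mathrm E[(|x|^j-2^{-j})_+^2]\ge\kappa\,\mathrm E[x^{2j}]/4.$$
Part (ii) then also holds with $\operatorname{Var}(x^j)$ in place of $\mathrm E[x^{2j}]$, at the cost of a factor $\kappa/4$.

## 3. Additional Results

### 3.1 Numerical values

In a benchmark, Theorem 3(i) bounds the population $t$-ratio $\sqrt T|\psi_d|/\sqrt{V_d}$ by $(T/(2\Gamma_{d/2-1,d}-1))^{1/2}$. Table 1 evaluates this ceiling at the sample length used by BCLT.

**Table 1. Ceilings on the $t$-ratio in benchmark economies, $T=555$**

| Degree $d$ | $\Gamma_{d/2-1,d}$ | Ceiling over all distributions and assets |
|---|---|---|
| 4 | 5.83 | 7.22 |
| 6 | 41.8 | 2.60 |
| 8 | 330 | 0.92 |

The distribution-free bounds are mild at the degrees used empirically by BCLT, so they do not overturn those estimates. Familiar distributions can be far worse than the best case, however. With a single centered normal factor and $d=4$, the residual $z_4$ is proportional to the fourth Hermite polynomial. Normal moments then give $\sigma^2_{\psi,4}/\psi_4^2\approx1513$, or a $t$-ratio of $0.61$ for the debiased estimator.

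### 3.2 Interactions

Let $w$ be a monomial in the other base factors, and suppose that $wx^{d},wx^{d-2},\dots,wx^{d-2k}$ are candidates. Suppose also that $\mathrm E[x^{2d}]=1$ and $m\ge\lambda\max\{1,|w|(1+|x|^d)\}$. Then Theorems 1 and 3(i) hold for the loading on $wx^d$, with these $k+1$ candidates as the perturbed coordinates. The proofs are the same, with $wH$ in place of the polynomial $H$ below.

## References

Anatolyev, S., and A. Mikusheva (2022): "Factor models with many assets: strong factors, weak factors, and the two-pass procedure," *Journal of Econometrics*, 229.

Beckermann, B. (2000): "The condition number of real Vandermonde, Krylov and positive definite Hankel matrices," *Numerische Mathematik*, 85.

Beckermann, B., and A. Townsend (2017): "On the singular values of matrices with displacement structure," *SIAM Journal on Matrix Analysis and Applications*, 38.

Borri, N., D. Chetverikov, Y. Liu, and A. Tsyvinski (2026): "Higher-order asset pricing factors via forward selection Fama-MacBeth regression," arXiv:2503.23501, version of March 2026.

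Dittmar, R. (2002): "Nonlinear pricing kernels, kurtosis preference, and evidence from the cross section of equity returns," *Journal of Finance*, 57.

Feng, G., S. Giglio, and D. Xiu (2020): "Taming the factor zoo: a test of new factors," *Journal of Finance*, 75.

Ganelius, T. (1976): "Rational approximation in the complex plane and on the line," *Annales Academiae Scientiarum Fennicae A I*, 2.

Harvey, C., and A. Siddique (2000): "Conditional skewness in asset pricing tests," *Journal of Finance*, 55.

Kan, R., and C. Zhang (1999): "Two-pass tests of asset pricing models with useless factors," *Journal of Finance*, 54.

Kleibergen, F. (2009): "Tests of risk premia in linear factor models," *Journal of Econometrics*, 149.

Macdonald, I. G. (1995): *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford University Press.

Meza, I., and R. Singh (2025): "Canonical correlation regression with noisy data," arXiv:2512.22697.

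Newman, D. J. (1964): "Rational approximation to $|x|$," *Michigan Mathematical Journal*, 11.

Newman, D. J. (1976): "Derivative bounds for Müntz polynomials," *Journal of Approximation Theory*, 18.

Studden, W. J. (1968): "Optimal designs on Tchebycheff points," *Annals of Mathematical Statistics*, 39.

Tanaka, K., T. Okayama, and M. Sugihara (2016): "An optimal approximation formula for functions with singularities," arXiv:1610.06844.

## Appendix A. Proof of Theorem 1

In Appendices A and B, we write $\Gamma=\Gamma_{k,d}$. Among polynomials $H(x)=x^{d-2k}h(x^2)$ with $h$ monic of degree $k$, fix one that minimizes
$$\sup_{x\in\mathbb R}\frac{2|H(x)|}{1+x^{2d}},$$
and let $\tau$ be the minimum. We need two lemmas.

**Lemma 1.**

*(i) $1/(60(k+1)\Gamma)\le\tau^2\le1/\Gamma\le1$.*

*(ii) There are points $0<x_0<\dots<x_k$ with $H(x_i)=(-1)^{k-i}\tau(1+x_i^{2d})/2$. All roots of $h$ lie in $(0,x_k^2)$, and $x_k^d\le2/\tau$.*

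*(iii) $|H(x)|\le1+|x|^d$ for all $x$.*

*Proof.* For $x>0$, put $u=d\log x$. Then
$$\frac{2H(x)}{1+x^{2d}}=\frac{1+\sum_{j=1}^kc_je^{-2ju/d}}{\cosh u},$$
where the $c_j$ are the free coefficients of $h$. Part (i) is therefore Lemma 4 of Appendix D with $\mu_j=-2j/d$. For $k=0$, we have $\tau=1$ directly.

The functions $x^{d-2j}/(1+x^{2d})$, $j\in[k]$, form a Chebyshev system on $(0,\infty)$. They vanish at both ends, as does the function with $j=0$. The alternation theorem thus gives $k+1$ points of $(0,\infty)$ at which the supremum is attained with alternating signs. All $k$ roots of $h$ lie between the squares of these points. Hence
$$0<H(x)\le x^d\quad\text{for }x\ge x_k.$$
This fixes the signs. It also gives $\tau x_k^{2d}/2\le x_k^d$, which completes (ii).

For $|x|\ge x_k$, part (iii) follows from the last display. For $|x|\le x_k$, we have $|H(x)|\le\tau/2+(\tau x_k^d/2)|x|^d\le1+|x|^d$. ∎

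The next lemma uses the familiar fact that prices determine only the product of probabilities and the SDF.

**Lemma 2.** *Let $(P,m)$ be an economy with $m\ge\lambda>0$. Let $\varphi$ be a linear combination of candidates with $|\varphi|\le\lambda m/16$ almost surely, and put $\eta^2=\mathrm E_P[\varphi^2/m^2]$. Then there is a constant $a$ such that $m'=m+\varphi-a$ and $dQ=(m/m')\,dP$ define an economy. Moreover,*
$$\frac45\le\frac{dQ}{dP}\le\frac43,\qquad \mathrm E_P\Big[\Big(\frac{dQ}{dP}-1\Big)^2\Big]\le\frac{16\eta^2}{\lambda^2}.$$

*Proof.* Since $\mathrm E_P[m]=1$, we have $\lambda\le1$. Also, $\eta\le\lambda/16$. For $|a|\le2\eta$, it follows that $|\varphi-a|\le m/4$, so $m'/m\in[3/4,5/4]$.

On this range, the function
$$F(a)=1-\mathrm E_P[m/m']=\mathrm E_P[\varphi/m']-a\,\mathrm E_P[1/m']$$
is continuous. We have $|\mathrm E_P[\varphi/m']|\le4\eta/3$ and, by Jensen's inequality, $\mathrm E_P[1/m']\ge4/5$. Thus $F(2\eta)\le0\le F(-2\eta)$, and $F(a)=0$ for some $|a|\le2\eta$.

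For this $a$, $Q$ is a probability measure, $\mathrm E_Q[m']=\mathrm E_P[m]=1$, and $\mathrm E_Q[m'r]=\mathrm E_P[mr]=0$. So (1) holds. Finally,
$$\mathrm E_P\Big[\frac{(\varphi-a)^2}{m'^2}\Big]\le\frac{16}9\Big(\eta+\frac{2\eta}{\lambda}\Big)^2\le\frac{16\eta^2}{\lambda^2}.\qquad∎$$

*Proof of Theorem 1.* Since $(1+|x|^d)^2\ge1+x^{2d}$, Assumption 1 and Lemma 1(i) give
$$\mathrm E_P\Big[\frac{H^2}{m^2}\Big]\le\frac{\tau^2}{4\lambda^2}\,\mathrm E_P[1+x^{2d}]\le\frac1{2\lambda^2\Gamma}.\tag{2}$$
By Lemma 1(iii), $|\delta H|\le\delta m/\lambda\le\lambda m/16$. Lemma 2 with $\varphi=\delta H$ yields (i) and (ii). It also bounds the $\chi^2$-divergence by $8\delta^2/(\lambda^4\Gamma)\le1/(32T)$.

The Kullback–Leibler divergence between the laws of the two samples is then at most $1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. The two events in (iii) cover the sample space, so the two probabilities sum to at least $7/8$. ∎

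## Appendix B. Proofs of Theorem 2 and Corollary 1

Let $d$ be even. With $x_0,\dots,x_k$ from Lemma 1, define
$$\ell_i=\Big(x_i^{d-2k}\prod_{l\ne i}|x_i^2-x_l^2|\Big)^{-1},\qquad\rho_i=\frac{\tau\ell_i(1+x_i^{2d})}2.$$
Lagrange's formula for the leading coefficient of $h$, together with Lemma 1(ii), gives $\sum_i\rho_i=1$. The following lemma shows that the powers nearest to $d$ are the hardest ones to control for.

**Lemma 3.** *Let $\Delta$ be a linear combination of $x^d$ and at most $k$ of the powers $x^2,x^4,\dots,x^{d-2}$. Its coefficient on $x^d$ is at most $\sum_i\ell_i|\Delta(x_i)|$ in absolute value.*

*Proof.* Put $y=x^2$ and $y_i=x_i^2$. Adding zero coefficients if needed, write $\Delta=\sum_{j=0}^kb_jy^{a_j}$ with $d/2=a_0>\dots>a_k\ge1$. Let $\kappa_j=a_j-(k-j)$, and consider the partitions $\kappa=(\kappa_0,\dots,\kappa_k)$ and $\kappa'=(\kappa_1,\dots,\kappa_k)$.

Cramer's rule and the determinantal definition of the Schur polynomials $\mathrm s_\kappa$ give
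$$|b_0|\le\sum_{i=0}^k\frac{\mathrm s_{\kappa'}\big((y_l)_{l\ne i}\big)}{\mathrm s_\kappa(y_0,\dots,y_k)\prod_{l\ne i}|y_i-y_l|}\,|\Delta(x_i)|.$$
The branching rule (Macdonald, 1995, Section I.5) states that
$$\mathrm s_\kappa(y_0,\dots,y_k)=\sum_\mu y_i^{|\kappa|-|\mu|}\,\mathrm s_\mu\big((y_l)_{l\ne i}\big),$$
where the sum is over partitions with $\kappa_0\ge\mu_1\ge\kappa_1\ge\dots\ge\mu_k\ge\kappa_k$. All terms are positive. Keeping only $\mu=\kappa'$ shows that the $i$th ratio of Schur polynomials is at most $y_i^{-\kappa_0}=x_i^{-(d-2k)}$. ∎

*Proof of Theorem 2.*

**Step 1: lower bound.** Fix any benchmark, so that $\lambda\ge1/2$. If $s\ge d/2-1$, both economies in Theorem 1 belong to $\mathcal N_s(P)$, and the claim follows.

In general, the coefficients of $H$ alternate in sign, since $h$ has positive roots. Write $H=H_+-H_-$, where both parts have positive coefficients. Since $k\le2s$, each part has at most $s$ terms other than $x^d$. By Lemmas 1 and 5, $x_k^d\le2/\tau\le C\gamma^{d/2}$, so $1+x_k^2\le C_0$ for an absolute constant $C_0$. Hence
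$$0\le H_-(x)\le x^{d-2k}(x^2+x_k^2)^k\le C_0^k(1+x^d).$$

Let $\delta=c\min\{C_0^{-k},\sqrt{\Gamma/T}\}$ with $c$ small. Lemma 2 with $\varphi=\delta H_-$ gives an economy $(Q_1,m_1)$ with $m_1\ge\frac38(1+x^d)$ and $\mathrm E_{Q_1}[x^{2d}]\le4/3$. Apply Lemma 2 again, now to $(Q_1,m_1)$ with $\varphi=\delta H$. This gives $(Q_2,m_2)$, where $m_2$ equals $m+\delta H_+$ up to a constant.

Both laws have densities in $[16/25,16/9]$ with respect to $P$, so both economies lie in $\mathcal N_s(P)$. Their loadings on $x^d$ differ by $\delta$. The calculation in (2) bounds their $\chi^2$-divergence by $C\delta^2/\Gamma\le1/(32T)$. As in the proof of Theorem 1, we obtain $\mathcal R(P)\ge\delta/2$.

**Step 2: the example.** Let $X$ take the $2k+3$ values $0,\pm x_0,\dots,\pm x_k$, with
$$P(\pm x_i)=\frac{\rho_i+1/(k+1)}{8(1+x_i^{2d})}$$
and the remaining mass at zero. Then $P(0)\ge1/2$ and $M=\mathrm E_P[X^{2d}]\le1/2$. By Lemma 1(ii), the smallest probability satisfies $P_{\min}\ge\tau^2/(40(k+1))$.

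Let the single base factor be $x=M^{-1/(2d)}X$, let the candidates be $x,\dots,x^d$, and let $m$ be the benchmark SDF. Note that $\mathrm E_P[m^2]\le4$. We view all polynomials as functions of $X$. For each state $z$, introduce the excess return
$$r_z=\frac{\mathbf 1\{X=z\}-P(z)m(z)}{\sqrt{P(z)}\,m(z)}.$$
Then $\mathrm E_P[mr_z]=0$, so this is a benchmark.

Let $\Delta$ be a polynomial of degree at most $d$ with at most $2s$ nonconstant terms other than the $d$th power. Lemma 3 applies to $(\Delta(X)+\Delta(-X))/2-\Delta(0)$. Also, $\ell_i\le16P(x_i)/\tau$ and $\sum_i\ell_i\le2/\tau\le4P(0)/\tau$. Since $M\le1$, we get
$$|\text{coefficient of }x^d\text{ in }\Delta|\le|\text{coefficient of }X^d\text{ in }\Delta|\le\frac8\tau\,\mathrm E_P|\Delta|.\tag{3}$$

**Step 3: the estimator.** Fix $(Q,m')\in\mathcal N_s(P)$ and let $L=dQ/dP$. The pricing equations give $Lm'=m$, so $0<m'\le2m$ in every state. Let $\widehat L(z)$ be the sample frequency of $z$ divided by $P(z)$, and define
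$$\Xi^2=\sum_zP(z)\big(\widehat L(z)-L(z)\big)^2,\qquad\|\Delta\|^2=\sum_zP(z)\frac{\Delta(z)^2}{m(z)^2}.$$
Since $\mathrm E_Q[\Xi^2]\le2(2k+3)/T$, the event $\Xi^2\le24(k+1)/T$ has probability at least $3/4$. We work on this event.

We may assume that $T\ge C(k+1)^3\Gamma$ for a large $C$, as the asserted bound otherwise exceeds one. Lemma 1(i) then gives $\Xi^2\le P_{\min}/64$. Hence $|\widehat L-L|\le1/8$ and $\widehat L\ge3/8$ in every state.

For any loadings $\widetilde\psi$, put $\widetilde m=1-\widetilde\psi^\top(f-\bar f)$. Then $\bar r-\widehat{\mathrm C}\widetilde\psi$ is the sample mean of $r\widetilde m$. Since $\widetilde m$ has sample mean one,
$$\|\bar r-\widehat{\mathrm C}\widetilde\psi\|_2=\|\widehat L\widetilde m-m\|.$$
We have $\|\widehat Lm'-m\|=\|(\widehat L-L)m'\|\le2\Xi$. By the Cauchy–Schwarz inequality, the sample mean $\bar m$ of $m'$ satisfies $|\bar m-1|\le4\Xi\le1/2$.

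The loadings $\psi'/\bar m$ are feasible and correspond to $\widetilde m=m'/\bar m$. Since $\|m\|=1$, the fitted SDF $\widehat m$ therefore satisfies
$$\|\widehat L\widehat m-m\|\le\frac{\|\widehat Lm'-m\|+|\bar m-1|}{\bar m}\le12\,\Xi.$$
Thus $\|\widehat m-m'\|\le\frac83\cdot14\,\Xi$. Apply (3) to $\Delta=\widehat m-m'$ and use $\mathrm E_P|\Delta|\le2\|\Delta\|$. This gives
$$|\widehat\psi_d-\psi'_d|\le C\,\Xi/\tau\le C\sqrt{(k+1)^2\Gamma/T},$$
which proves the upper bound. ∎

*Proof of Corollary 1.* For fixed $s$ and $d\ge4s+2$, we have $k=2s$ and $\Gamma\asymp d^{4s}$. The finitely many smaller values of $d$ affect only the constants. Together with $\mathcal R^*\le1$, this proves (i). Part (ii) follows from Lemma 5 and $\log\gamma=4G/\pi$. ∎

## Appendix C. Proof of Theorem 3

If $\zeta$ isolates $x^j$ and $W$ is a linear combination of a constant and the candidates, then $\mathrm E[\zeta W]$ is the coefficient of $x^j$ in $W$. For a univariate polynomial $W=\sum_jW_jx^j$, we write $W^*(\rho)=\sum_j|W_j|\rho^j$.

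*Proof of (i).* If $\zeta$ isolates $x^d$, then $1=(\mathrm E[\zeta H])^2\le\mathrm E[\zeta^2m^2]\,\mathrm E[H^2/m^2]$. The claim follows from (2) and $\mathrm E[\zeta m]=-\psi_d$. ∎

*Proof of (ii).* Constants in this proof depend only on $D$. We may assume that $V_j<\infty$ for $\nu<j\le d$. Let
$$b=\lceil2\sqrt{\nu d}\rceil,\qquad n=\lfloor(d-D)/2\rfloor-b.$$
Take $a_1,\dots,a_n$ from Lemma 6 with $\alpha=\nu/2$, and set
$$Z(x)=x^{2b}\prod_{i=1}^n(1-4a_ix^2),\qquad m_0(x)=m(x,0,\dots,0),\qquad W=m_0Z.$$
Put $\epsilon=\exp(-\frac\pi2\sqrt{\nu d})$. Note that $\sqrt{\nu n/2}=\frac12\sqrt{\nu d}-O(1)$ and $4^{-b}\le\epsilon$.

For $|x|\ge1/2$, apply Lemma 6 with $t=1/(4x^2)$. For $|x|\le1/2$, use $|Z(x)|\le4^{-b}Z^*(1)$. Together, these give
$$|Z(x)|\le C\epsilon\big(|x|^\nu Z^*(|x|)+Z^*(1)\big)\quad\text{for all }x\in\mathbb R.\tag{4}$$

Next, fix $\rho>0$ and consider the points $\xi_l=\mathrm i\rho e^{\mathrm i\omega_l}$, where $\omega_l=l/(\nu\sqrt d)$ and $l=0,\dots,\nu$. Their mutual distances are at least $c\rho/\sqrt d$. Lagrange's formula for the leading coefficient of $m_0$ shows that $|m_0(\xi_l)|\ge c|\theta|\rho^\nu d^{-\nu/2}$ for some $l$. Since $|1+ve^{2\mathrm i\omega}|\ge(1+v)\cos\omega$ for $v\ge0$, we also have
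$$|Z(\xi_l)|\ge Z^*(\rho)\cos^n(d^{-1/2})\ge\tfrac34Z^*(\rho).$$
Therefore
$$W^*(\rho)\ge|W(\xi_l)|\ge c|\theta|d^{-\nu/2}\rho^\nu Z^*(\rho).\tag{5}$$

Let $S=\sum_j|W_j|(\mathrm E[x^{2j}])^{1/2}>0$. Minkowski's inequality gives $\mathrm E[W^*(|x|)^2]\le S^2$. Since $\mathrm E[x^{2j}]\ge1$, we also have $W^*(1)\le S$. By (4) and (5),
$$(\mathrm E[Z^2])^{1/2}\le C\epsilon\,d^{\nu/2}S/|\theta|.\tag{6}$$

The polynomial $mZ$ has total degree at most $d$, and its coefficient on the pure power $x^j$ is $W_j$. This coefficient vanishes for $j\le\nu$, because $2b>\nu$. For $j>\nu$ and any $\zeta$ isolating $x^j$, we have $\mathrm E[\zeta m]=0$ and $W_j=\mathrm E[\zeta mZ]$. Hence $W_j^2\le V_j\,\mathrm E[Z^2]$, and so
$$S\le(\mathrm E[Z^2])^{1/2}\sum_{\nu<j\le d}\big(V_j\,\mathrm E[x^{2j}]\big)^{1/2}.$$
Substituting (6), cancelling $S$, and bounding the sum by $d$ times its largest term proves the claim. ∎

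*Proof of (iii).* **Step 1: the states.** Let $n=d/2$. Choose $t_1>\dots>t_n>0$ to maximize
$$\prod_it_i^{\nu/2}\prod_{i<l}\frac{|t_i-t_l|}{t_i+t_l}$$
over $[0,1]^n$, where the product is taken to be zero if some $t_i=0$. By homogeneity, $t_1=1$. Put $\beta_i=\prod_{l\ne i}|t_i-t_l|/(t_i+t_l)$. By optimality,
$$t_i^{\nu/2}\beta_i=\max_{t\in[0,1]}t^{\nu/2}\prod_{l\ne i}\frac{|t-t_l|}{t+t_l}.$$
Following Newman (1964), we average the logarithm of the maximand over $[e^{-U},1]$ with respect to $dt/(Ut)$. For every $a>0$,
$$\int_0^\infty\log\Big|\frac{t+a}{t-a}\Big|\,\frac{dt}t=\frac{\pi^2}2,$$
and the integrand is nonnegative. The average is thus at least $-\nu U/4-n\pi^2/(2U)$. Taking $U=\pi\sqrt{2n/\nu}$ and writing $y_i=1/t_i$, we obtain
$$y_i^\nu/\beta_i^2\le\exp\big(\pi\sqrt{\nu d}\big)\quad\text{for all }i\in[n].\tag{7}$$

**Step 2: the economy.** Let $\Omega(y)=\prod_l(y+y_l)$. Let $X$ have probabilities $P(0)=1/2$ and $P(\pm\sqrt{y_i})=\kappa/\Omega(y_i)^2$, where $\kappa$ is the normalizing constant. Then $\kappa\le\Omega(1)^2/4$ and $\mathrm E[X^2]\ge1/2$. Set
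$$x=X/(\mathrm E[X^2])^{1/2},\qquad m=\theta(1+x^\nu),\qquad r_j=x^j-\mathrm E[mx^j]\quad(j\in[d]),$$
where $\theta=1/\mathrm E[1+x^\nu]$. Assumption 2 holds. Viewing $m$ as a function of $X$, we have $m(0)=\theta$ and $m(\pm\sqrt{y_i})^2\le C\theta^2y_i^\nu$.

**Step 3: the variance.** There are $d+1$ states. Let $\Lambda_z(X)=\sum_j\Lambda_{z,j}X^j$ be the Lagrange polynomial of state $z$. The only function of $X$ that isolates $X^j$ is $z\mapsto\Lambda_{z,j}/P(z)$. Standardized variances do not depend on the scale of the factor, so
$$\sum_{j\in[d]}\sigma^2_{\psi,j}\,\mathrm E[x^{2j}]\le\sum_z\sum_{z'\ne0}m(z)^2\,\frac{P(z')}{P(z)}\,\Lambda_z^*(|z'|)^2.\tag{8}$$
For $z=\pm\sqrt{y_i}$, we have
$$\Lambda_z(X)=\frac{X(X+z)}{2y_i}\prod_{l\ne i}\frac{X^2-y_l}{y_i-y_l},\qquad\prod_{l\ne i}|y_i-y_l|=\frac{\beta_i\Omega(y_i)}{2y_i}.$$
It follows that
$$\Lambda_z^*(\rho)\le\frac{\rho(\rho+\sqrt{y_i})}{\rho^2+y_i}\cdot\frac{\Omega(\rho^2)}{\beta_i\Omega(y_i)}\le\frac{3\,\Omega(\rho^2)}{2\beta_i\Omega(y_i)}.$$
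Each corresponding term of (8) is thus at most $C\theta^2y_i^\nu/\beta_i^2$.

For $z=0$, we have $\Lambda_0^*(\rho)=\Omega(\rho^2)/\Omega(0)$. Each corresponding term is $2\kappa\theta^2/\Omega(0)^2$. This is at most $2\theta^2/\beta_1^2$, because
$$\frac{\Omega(1)}{\Omega(0)}=2\prod_{l\ge2}\frac{y_l+1}{y_l}\le\frac2{\beta_1}.$$
The sum in (8) has $d(d+1)$ terms, so (7) completes the proof. ∎

## Appendix D. Technical Lemmas

The upper bound in the next lemma adapts a contour integral of Newman (1976) to a strip. The lower bound is a version of the Müntz–Szász distance formula.

**Lemma 4.** *Let $k\ge1$, let $\mu_1,\dots,\mu_k$ be distinct nonzero points of $(-1,1)$, and put $b=\prod_j\tan(\pi|\mu_j|/4)$. Then*
$$\frac b{\sqrt{60k}}\le\min_{c\in\mathbb R^k}\ \sup_{u\in\mathbb R}\frac{\big|1+\sum_jc_je^{\mu_ju}\big|}{\cosh u}\le b.$$

*Proof.* The function $\omega(z)=\tan(\pi z/4)$ maps the strip $|\operatorname{Re}z|<1$ conformally onto the unit disk. Let
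$$B(z)=\prod_{j=1}^k\frac{\omega(z)-\omega(\mu_j)}{1-\omega(\mu_j)\omega(z)}.$$
Then $|B(0)|=b$, $|B|=1$ on the lines $\operatorname{Re}z=\pm1$, and $|B|\to1$ as $|\operatorname{Im}z|\to\infty$. Integrating over the positively oriented boundary of the strip, define
$$F(u)=\frac{B(0)}{2\pi\mathrm i}\oint\frac{\pi/2}{\sin(\pi z/2)}\,\frac{e^{zu}}{B(z)}\,dz.$$
The integrand decays exponentially in $|\operatorname{Im}z|$. Its poles in the strip are simple and lie at $0,\mu_1,\dots,\mu_k$. By the residue theorem, $F(u)=1+\sum_jc_je^{\mu_ju}$ with real $c_j$.

At $z=\pm1+\mathrm it$, we have $|\sin(\pi z/2)|=\cosh(\pi t/2)$. Since $\int_{\mathbb R}dt/\cosh(\pi t/2)=2$, it follows that $|F(u)|\le b\cosh u$. This proves the upper bound.

For the lower bound, let $F(u)=\sum_{j=0}^kc_je^{\mu_ju}$ with $\mu_0=0$ and $c_0=1$, and suppose that $|F(u)|\le\tau\cosh u$. Put $v=1+1/k$ and $\alpha_j=\pi\mu_j/(4v)$. For $|a|<2v$,
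$$\int_{\mathbb R}\frac{e^{au}}{\cosh(2vu)}\,du=\frac{\pi}{2v}\sec\Big(\frac{\pi a}{4v}\Big).$$
Therefore
$$\int_{\mathbb R}\frac{F(u)^2}{\cosh(2vu)}\,du=\frac\pi{2v}\sum_{j,l}\frac{c_jc_l}{\cos(\alpha_j+\alpha_l)}=\frac\pi{2v}\sum_{n\ge0}S_n^2,\qquad S_n=\sum_{j=0}^k\frac{c_j\tan^n\alpha_j}{\cos\alpha_j}.$$
The left side is at most $2\tau^2\int e^{-2|u|/k}du=2k\tau^2$.

Let $\sum_n\beta_nz^n$ be the finite Blaschke product on the disk with zeros $\tan\alpha_1,\dots,\tan\alpha_k$. Then $\sum_n\beta_n^2=1$ and $\sum_n\beta_nS_n=\beta_0$. The Cauchy–Schwarz inequality gives
$$\sum_nS_n^2\ge\beta_0^2=\prod_{j=1}^k\tan^2\alpha_j.$$
On $(0,\pi/4]$, the derivative of $\log\tan a$ with respect to $\log a$ is $2a/\sin2a\le\pi/2$. Hence the last product is at least $v^{-\pi k}b^2\ge e^{-\pi}b^2$. Since $v\le2$, we conclude that $\tau^2\ge\pi e^{-\pi}b^2/(8k)\ge b^2/(60k)$. ∎

**Lemma 5.** *For even $d$ and $k\le d/2-1$, we have $\Gamma_{k,d}\le\Gamma_{d/2-1,d}\asymp\gamma^d/d$.*

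*Proof.* Every factor in the product is at least one, which gives the inequality. Let $n=d/2$. Since $\cot(\pi/4)=1$,
$$\tfrac12\log\Gamma_{n-1,d}=\sum_{j=1}^n\log\cot\Big(\frac{\pi j}{4n}\Big).$$
Write $\log\cot a=-\log a+\log(a\cot a)$. The second term is smooth on $[0,\pi/4]$, so its sum differs from the corresponding integral by $O(1)$. Applying Stirling's formula to the first term gives $\frac12\log\Gamma_{n-1,d}=4nG/\pi-\frac12\log n+O(1)$. ∎

The last lemma goes back to Ganelius (1976). In the form stated, it is contained in Theorem 4.2 of Tanaka, Okayama, and Sugihara (2016).

**Lemma 6.** *For every $\alpha>0$, there is a constant $C_\alpha$ such that, for all sufficiently large $n$, some $a_1,\dots,a_n\in[0,1]$ satisfy*
$$\sup_{0<t\le1}\ t^\alpha\prod_{i=1}^n\Big|\frac{t-a_i}{t+a_i}\Big|\le C_\alpha\exp\big(-\pi\sqrt{\alpha n}\big).$$
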